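# The Price of the Analytic Solution in Penalized $L_1$ Class-prior Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized $L_1$-distance estimator of the class prior has an analytic solution because the coefficients of its $b$ basis functions are restricted to be non-negative. We determine what this restriction costs. Suppose that the two classes lie on the unit sphere of $\mathbb R^d$ and are separated by a hyperplane with margin $\gamma$. Without the restriction, $2d$ basis functions give the parametric rate. With it, the smallest worst-case approximation error over all fixed bases is $(d/b)^{2\gamma/(1+\gamma)}$ up to logarithmic factors, throughout the range $(\ln b)^3\le d\le b$. The lower bound holds at every sample size and for every regularization parameter. Gaussian bases do far worse: $\exp(\Theta(d^{1/3}))$ functions are necessary and sufficient for constant accuracy. If the Gaussians are centered at the sample points, the estimate can be a non-increasing function of the true prior.

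## 1 Introduction

In learning from positive and unlabeled data, one observes two independent samples,
$$
x_1,\dots,x_n\overset{\text{i.i.d.}}{\sim}P_+,\qquad x'_1,\dots,x'_n\overset{\text{i.i.d.}}{\sim}P=\pi P_++(1-\pi)P_- .
$$
Here $P_+$ and $P_-$ are the class-conditional distributions, and the class prior $\pi$ is to be estimated.

Du Plessis, Niu and Sugiyama (2016) fit the partial model $\theta P_+$ to $P$ under a penalized $L_1$-distance. They evaluate this distance through its Fenchel dual, with a model $\sum_{\ell=1}^b\alpha_\ell\varphi_\ell(x)-1$ built from non-negative basis functions. The resulting problem contains a hinge term, which they remove by imposing $\alpha_\ell\ge0$. The coefficients then decouple and have a closed form.

Their theory fixes the basis and shows that the estimate $\hat\theta$ approaches the population minimizer $\theta^*$ at the parametric rate, as measured by the population criterion. It does not compare $\theta^*$ with $\pi$. This leaves a natural question: *how much accuracy is given up by imposing $\alpha_\ell\ge0$, and how many basis functions are needed to recover it?*

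We answer this question for classes separated by a hyperplane with margin $\gamma$. This setting isolates the effect of the restriction, because the same method with signed coefficients attains the parametric rate. Our main result is that, with non-negative coefficients, accuracy $\varepsilon$ requires
$$
b\approx d\,\varepsilon^{-(1+\gamma)/(2\gamma)}
$$
basis functions in high dimension, and that this many suffice. For $\gamma=0.1$ the exponent is $5.5$. We then turn the result into finite-sample bounds and treat Gaussian bases, which are the ones used in practice. Table 1 summarizes the findings.

**Table 1.** Worst-case error for classes separated with margin $\gamma$. The conditions are given in the statements.

| Coefficients | Basis | Error | Statement |
|---|---|---|---|
| Signed | $2d$ fixed functions | $O(1/(\gamma\sqrt n))$ | Proposition 1 |
| Non-negative | Best $b$ fixed functions | $(d/b)^{2\gamma/(1+\gamma)}$, up to logarithms | Theorems 1, 2 |
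| Non-negative | Best $b$ fixed Gaussians | $\exp(-\Theta((\ln b)^{3/2}/\sqrt d))$ | Theorem 3 |
| Non-negative | Gaussians at the sample points | At least $(1-1/n)/2$ | Theorem 4 |

## 2 Penalized $L_1$-distance estimation for separated classes

### 2.1 Problem setting

Let $S$ be the unit sphere of $\mathbb R^d$ and $\mu$ its uniform probability measure. Fix $\gamma\in(0,1)$. For $w\ne0$, put
$$
H_\pm(w)=\{x\in S:\ \pm\, w\cdot x\ge\gamma\|w\|\}.
$$
A pair $(P_+,P_-)$ is *separated* if $P_+(H_+(w))=P_-(H_-(w))=1$ for some unknown $w$. Worst cases are taken over all separated pairs and all $\pi\in[0,1]$.

A *basis* is a list $\varphi=(\varphi_1,\dots,\varphi_b)$ of Borel functions from $S$ to $[0,1]$. We write $Pf=\int f\,\mathrm dP$ and $t_+=\max(t,0)$. The empirical measures of the two samples are $\hat P_+$ and $\hat P$.

### 2.2 Signed coefficients

Before the sign restriction is imposed, the method maximizes $\hat\Psi_\theta(\alpha)-\frac\lambda2\|\alpha\|^2$, where $\lambda>0$ and
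$$
\hat\Psi_\theta(\alpha)=\theta\,\hat P_+(\alpha\cdot\varphi)-\hat P\big[(\alpha\cdot\varphi)_+\big].
$$
With $\hat\alpha_\theta$ the maximizer, the prior is estimated by minimizing $\hat\Psi_\theta(\hat\alpha_\theta)-\theta+1$ over $\theta\in[0,1]$. Call the result $\hat\theta_{\rm s}$. The following routine bound is our benchmark.

**Proposition 1.** *Use as a basis the positive and negative parts of the $d$ coordinates, and let $\lambda=\gamma/\sqrt n$. For every separated pair and every $\pi$,*
$$
\mathbb E|\hat\theta_{\rm s}-\pi|\le \frac{C}{\gamma\sqrt n},
$$
*where $C$ is an absolute constant.*

### 2.3 Non-negative coefficients

Let $a_\ell=P_+\varphi_\ell$ and $u_\ell=P\varphi_\ell$, with empirical versions $\hat a_\ell$ and $\hat u_\ell$. Under the restriction $\alpha\ge0$, the maximizer has entries $(\theta\hat a_\ell-\hat u_\ell)_+/\lambda$. This gives the analytic estimator
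$$
\hat\theta=\operatorname*{arg\,min}_{0\le\theta\le1}\ \frac1\lambda\sum_{\ell=1}^b(\theta\hat a_\ell-\hat u_\ell)_+^2-\theta+1. \tag{1}
$$
Its population version $\theta^*$ is defined by dropping the hats.

The criterion in (1) has derivative $\hat F(\theta)-1$, where
$$
\hat F(\theta)=\frac2\lambda\sum_{\ell=1}^b\hat a_\ell(\theta\hat a_\ell-\hat u_\ell)_+ .
$$
This function is continuous and non-decreasing, and it is strictly increasing wherever it is positive. So the minimizer is unique, and
$$
\hat\theta\le\theta\iff\hat F(\theta)\ge1\qquad(0\le\theta<1). \tag{2}
$$
The same holds without hats. Since $u_\ell=\pi a_\ell+(1-\pi)P_-\varphi_\ell$, we obtain for $\varepsilon\in[0,1]$:
$$
P_-\varphi_\ell\ge\varepsilon a_\ell\ \text{ for all }\ell\quad\Longrightarrow\quad\theta^*\ge\pi+(1-\pi)\varepsilon, \tag{3}
$$
$$
P_-\varphi_\ell\le\varepsilon a_\ell\ \text{ for some }\ell\text{ with }a_\ell>0\quad\Longrightarrow\quad\pi\le\theta^*\le\pi+\varepsilon+\frac{\lambda}{2a_\ell^2}. \tag{4}
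$$
Thus $\theta^*$ is accurate only if some *single* basis function has much less negative mass than positive mass. Signed coefficients can obtain this by cancellation, and non-negative coefficients cannot.

## 3 Theoretical analysis

Section 3.1 determines the approximation error of the best basis, Section 3.2 treats finite samples, and Section 3.3 treats Gaussian bases. The proofs are in Appendix A. Throughout,
$$
L=\ln b,\qquad\rho=\frac{2\gamma}{1+\gamma}.
$$
The symbols $c,C,c_i,C_i,b_0$ denote positive constants that depend only on $\gamma$. The values of $c$ and $C$ may change from line to line.

### 3.1 Approximation error

Define
$$
A_b=\inf_{\varphi,\lambda}\ \sup_{P_+,P_-,\pi}|\theta^*-\pi|,
$$
where $\varphi$ ranges over all bases of size $b$. The basis may be designed with knowledge of $d$ and $\gamma$.

The first lemma constructs a separated pair that is difficult for all the functions of a given basis at once.

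**Lemma 1.** *Let $b\ge b_0$ and $L^3\le d\le b$. For any real Borel functions $\varphi_1,\dots,\varphi_b$ on $S$, there is a separated pair, with densities with respect to $\mu$, such that*
$$
P_-(\varphi_\ell>t)\ \ge\ c\Big(\frac d{bL^2}\Big)^{\rho}\,P_+(\varphi_\ell>t)\qquad\text{for all }\ell\text{ and }t .
$$

The construction starts from two distributions correlated positively and negatively with a random direction. Hypercontractivity and its reverse show that the level sets with too little negative mass carry little positive mass. We repair these sets by adding negative mass to them. One added point can serve about $d/L$ basis functions at a time, which is the source of the factor $d$.

The second lemma supplies a matching basis. It consists of indicators of randomly placed spherical caps. Put
$$
\kappa=\frac{(1-\gamma)(3-\gamma)}{4(1+\gamma)} .
$$

**Lemma 2.** *Let $b\ge b_0$ and $dL^2/b\le c_0$. There are a basis $\varphi_\ell(x)=\mathbf 1[g_\ell\cdot x\ge\tau]$, $\ell=1,\dots,b$, and positive numbers*
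$$
\varepsilon_0\le C(dL^2/b)^\rho,\qquad s\ge cL^{-3/4}(d/b)^\kappa
$$
*with the following property. For every separated pair, the set*
$$
U=\{\ell:\ a_\ell\ge s,\ P_-\varphi_\ell\le\varepsilon_0a_\ell\}
$$
*satisfies $\sum_{\ell\in U}a_\ell^2\ge6bs^2$.*

**Theorem 1 (Approximation error of the best basis).** *If $b\ge b_0$ and $L^3\le d\le b$, then*
$$
c\Big(\frac d{bL^2}\Big)^{\frac{2\gamma}{1+\gamma}}\ \le\ A_b\ \le\ C\Big(\frac{dL^2}b\Big)^{\frac{2\gamma}{1+\gamma}} .
$$

Theorem 1 identifies the exact exponents of both $b$ and $d$. Its lower bound also covers the finite-penalty estimators of du Plessis et al. (2016), including the ordinary $L_1$-distance. Indeed, under the hypothesis of (3), their coefficients also vanish for all $\theta\le\pi+(1-\pi)\varepsilon$, so their criterion equals $1-\theta$ on that interval.

The proof of Lemma 2 uses only $P_-(H_-(w))=1$ and $P_+(H_+(w))\ge1/2$. Hence the upper bounds in Theorem 1, and in Theorem 2 below, remain valid when half of the positive class overlaps the negative class.

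### 3.2 Estimation error

A lower bound for $\theta^*$ does not automatically apply to $\hat\theta$. The bias is upward, while sampling noise in rarely visited basis functions pushes $\hat\theta$ downward, and a careful choice of $\lambda$ might cancel the two. The next theorem rules this out. Define
$$
R_{b,n}=\inf_{\varphi,\lambda}\ \sup_{P_+,P_-,\pi}\mathbb E|\hat\theta-\pi|,
$$
where $\varphi$ and $\lambda$ are chosen before the data are seen and may depend on $n$.

**Theorem 2 (Finite-sample error of the best basis).** *If $b\ge b_0$ and $L^3\le d\le b$, then for every $n\ge1$,*
$$
\frac cL\Big(\frac d{bL^2}\Big)^{\rho}\ \le\ R_{b,n}\ \le\ C\Big(\frac{dL^2}b\Big)^{\rho}+C\ln(bn)\sqrt{\frac{(b/d)^\kappa}{n}} .
$$

The two sides agree up to logarithmic factors whenever $n\ge(b/d)^{\kappa+2\rho}$. The exponent
$$
\kappa+2\rho=\frac{3+12\gamma+\gamma^2}{4(1+\gamma)}
$$
is always below $2$, and it is at most $1$ if $\gamma\le\sqrt{17}-4\approx0.123$.

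In particular, take the customary size of one basis function per observation, $b=2n$. For $\gamma\le\sqrt{17}-4$, the optimal error of the analytic estimator is
$$
(d/n)^{2\gamma/(1+\gamma)}\quad\text{up to logarithmic factors.}
$$
For every $\gamma<1/3$ and $L^3\le d=n^{o(1)}$, the lower bound alone shows that the analytic estimator is polynomially slower than the signed estimator of Proposition 1.

### 3.3 Gaussian basis functions

Let $A_b^{\rm G}$ be defined like $A_b$, with the infimum restricted to bases
$$
\varphi_\ell(x)=\exp\big(-\|x-y_\ell\|^2/(2\sigma_\ell^2)\big).
$$
The centers $y_\ell\in\mathbb R^d$ and the widths $\sigma_\ell>0$ are arbitrary.

**Theorem 3 (Approximation error of the best Gaussian basis).** *If $b\ge b_0$ and $d\ge CL$, then*
$$
\Big(1-\frac1b\Big)\exp\Big(-\frac{CL^{3/2}}{\sqrt d}\Big)\ \le\ A_b^{\rm G}\ \le\ 3\exp\Big(-\frac{\gamma L^{3/2}}{16\sqrt d}\Big).
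$$

An approximation error of $1/4$ therefore takes $\exp(\Theta(d^{1/3}))$ Gaussians, whereas $O(d\ln^2d)$ caps suffice. If $b$ grows polynomially in $d$, then $A_b^{\rm G}\to1$.

In their experiments, du Plessis et al. (2016) center one Gaussian at each observation. Such a basis is not fixed in advance, so it needs a separate argument.

**Theorem 4 (Gaussians centered at the sample points).** *Let $\gamma<1/3$ and $d\ge C\ln(2n)$. Let $\hat\theta$ be (1) with Gaussians of width $\sigma$ centered at all $2n$ observations. There are a separated pair and a coupling of the samples for all $\pi\in[0,1]$ with the following property. With probability at least $1-1/n$, simultaneously for all $\sigma,\lambda>0$, the estimate $\hat\theta$ is a non-increasing function of $\pi$. Consequently, for every $\sigma$ and $\lambda$,*
$$
\max_{\pi\in\{0,1\}}\mathbb E|\hat\theta-\pi|\ge\frac12\Big(1-\frac1n\Big).
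$$

These are high-dimensional effects. They do not conflict with the good results that du Plessis et al. (2016) report in dimensions one and four.

## 4 Related work

Blanchard et al. (2010) estimate the prior by minimizing a ratio of probabilities over growing classes of sets, and Scott (2015) gives rates under an anchor-set condition. Garg et al. (2021) minimize such a ratio over the level sets of a trained classifier. Implications (3) and (4) are the same ratio principle applied to a fixed list of functions. Ramaswamy et al. (2016) obtain the rate $n^{-1/2}$ for a kernel method under a separability condition, by solving quadratic programs. Proposition 1 is in the spirit of their result, and we claim no novelty for its rate. To our knowledge, the error caused by the sign restriction has not been analyzed before.

Our problem is closely related to approximate non-negative rank. Consider functions $M(w,x)=\sum_{\ell\le b}\alpha_\ell(w)\varphi_\ell(x)$ on $S\times S$, with non-negative Borel factors, such that
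$$
M\ge1\ \text{ if }w\cdot x\ge\gamma,\qquad M\le\varepsilon\ \text{ if }w\cdot x\le-\gamma .
$$
The least attainable $\varepsilon$ obeys both bounds of Theorem 1. For the lower bound, integrate $M(w,\cdot)$ against the pair from Lemma 1. For the upper bound, use (9) below. For finite matrices, quantities of this kind are related to small-bounded-error communication and the corruption bound (Göös and Watson, 2016; Göös et al., 2016). Those characterizations determine the logarithm of the rank only up to constant factors, so they do not give the exponent. With signed factors, rank $d$ suffices, and Hatami et al. (2023) proved that the sign-rank of this partial matrix is exactly $d$.

Several of our tools come from similarity search. Random caps are the locality-sensitive filters of Becker et al. (2016). Hypercontractivity was used for hashing lower bounds by Motwani et al. (2007), and its reverse by Aumüller et al. (2018). Chakrabarti and Regev (2012) study rectangles under positively and negatively correlated Gaussians in their work on the Gap-Hamming problem. Step 2 in the proof of Lemma 1 follows this line of work. Used on its own, to exclude every level set with too little negative mass, it leads to the weaker bound $b^{-2\gamma/(1-\gamma)}$ up to logarithms. The sharp exponent and the factor $d$ come from the repair in Steps 3–5.

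## 5 Conclusion

The restriction that makes penalized $L_1$ estimation analytic changes the exponent of its error. For classes separated with margin $\gamma$, the best fixed basis has approximation error $(d/b)^{2\gamma/(1+\gamma)}$ up to logarithms. Spherical caps attain this rate, and Gaussians are very far from it.

Some cases remain open. We have not determined the logarithmic factors, nor the finite-sample rate when $n<(b/d)^{\kappa+2\rho}$. The finite-sample lower bounds concern hyper-parameters fixed in advance, so they do not cover cross-validation. They also do not apply to a basis function obtained by first training a classifier.

## A Proofs

### A.1 Standard tools

Let $G$ be the standard Gaussian measure on $\mathbb R^d$. For $|r|<1$, let $K_r^w$ be the law of $X/\|X\|$, where $X=rw+\sqrt{1-r^2}\,Z$ and $Z\sim G$. This law has a density with respect to $\mu$.

**Hypercontractivity** (Nelson, 1973; Borell, 1982). Let $W$ and $X$ be $r$-correlated standard Gaussian vectors, and let $f,g\ge0$. Then
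$$
\|f\|_{1-|r|}\|g\|_{1-|r|}\le\mathbb E[f(W)g(X)]\le\|f\|_{1+|r|}\|g\|_{1+|r|} .
$$
For Borel sets $A\subseteq\mathbb R^d$ and $B\subseteq S$, this gives
$$
\big(G(A)\mu(B)\big)^{\frac1{1-|r|}}\le\int_AK_r^w(B)\,G(\mathrm dw)\le\big(G(A)\mu(B)\big)^{\frac1{1+|r|}}. \tag{5}
$$

**Concentration.** For $\gamma<r<1$,
$$
\int K_{\pm r}^w\big(S\setminus H_\pm(w)\big)\,G(\mathrm dw)\le Ce^{-cd(r-\gamma)^2}. \tag{6}
$$
To see this, note that $\|W\|^2/d$, $\|X\|^2/d$ and $W\cdot X/d$ are averages of i.i.d. sub-exponential variables with means $1$, $1$ and $r$. If all three are within $(r-\gamma)/2$ of their means, then $W\cdot X\ge\gamma\|W\|\|X\|$. Bernstein's inequality gives (6) for the plus sign, and the minus sign follows by symmetry.

We also use the cap bound $\mu(x\cdot e\ge t)\le e^{-dt^2/2}$ for unit vectors $e$ and $t\ge0$ (Ball, 1997).

**Empirical processes.** Let $\hat G$ be the empirical measure of $b$ independent draws from $G$.

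1. With probability at least $1/2$, every intersection $R$ of two half-spaces satisfies
$$
\tfrac12G(R)-C_2dL/b\le\hat G(R)\le2G(R)+C_2dL/b, \tag{7}
$$
where $C_2\ge1$. This follows from the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1).
2. A VC-subgraph class of dimension $V$ with envelope $E$ satisfies
$$
\mathbb E\sup_f|\hat Gf-Gf|\le C\sqrt{V/b}\ \|E\|_{L_2(G)} \tag{8}
$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

### A.2 Proof of Proposition 1

Put $\hat M(\theta)=\max_{\|\alpha\|\le1}\hat\Psi_\theta(\alpha)\ge0$, and let $\Psi_\theta$ and $M$ be the population versions. By positive homogeneity, $\|\hat\alpha_\theta\|=\hat M(\theta)/\lambda$. So the criterion equals $\hat M(\theta)^2/\lambda-\theta+1$.

Since $P\ge\pi P_+$, we have $M(\pi)=0$. For a unit separating vector $w$, the unit vector $\alpha=(w,-w)/\sqrt2$ gives $\alpha\cdot\varphi(x)=w\cdot x/\sqrt2$. Hence $M(\theta)\ge\gamma(\theta-\pi)/\sqrt2$ for $\theta\ge\pi$.

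Let $\Delta=\sup_{\theta,\|\alpha\|\le1}|\hat\Psi_\theta(\alpha)-\Psi_\theta(\alpha)|$. As $\|\varphi(x)\|=1$, symmetrization and contraction give $\mathbb E\Delta\le C/\sqrt n$. The Efron–Stein inequality then gives $\mathbb E\Delta^2\le C/n$. These constants are absolute.

Write $e=\hat\theta_{\rm s}-\pi$. Comparing the criterion at $\hat\theta_{\rm s}$ and at $\pi$ gives
$$
\hat M(\hat\theta_{\rm s})^2\le\Delta^2+\lambda e .
$$
In particular $e\ge-\Delta^2/\lambda$. If $e>0$, then $\gamma e/\sqrt2\le2\Delta+\sqrt{\lambda e}$, and so $e\le4\sqrt2\,\Delta/\gamma+2\lambda/\gamma^2$. Substitute $\lambda=\gamma/\sqrt n$ and take expectations. ∎

### A.3 Proof of Lemma 1

Let $r_0=(1+\gamma)/2$ and $r=\gamma+C_0/L$. Since $d\ge L^3$, we can choose $C_0$ so that the right side of (6) is at most $b^{-4}$. For large $b$ we have $r\le r_0$. Write $Q_\pm^w=K_{\pm r}^w$ and $\delta=b^{-2}$.

**Step 1: Discretizing the level sets.** Choose a constant $q$ with $(q-4)/r_0\ge q+2$, and a power of two $N\in[b^q,2b^q)$.

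For each $\ell$, order $S$ by decreasing $\varphi_\ell$, breaking ties by the first coordinate. The first coordinate has a continuous distribution under $\mu$. So there are initial segments of this order,
$$
\emptyset=B_{\ell,0}\subset B_{\ell,1}\subset\dots\subset B_{\ell,N}=S,\qquad\mu(B_{\ell,j})=j/N .
$$
Each set $\{\varphi_\ell>t\}$ is also an initial segment, and so it lies between two consecutive members of this chain. Call the differences $B_{\ell,j}\setminus B_{\ell,j-1}$ *slices*.

For a slice $B$, let $A=\{w:Q_+^w(B)>\delta\}$. By (5), $\delta G(A)\le(G(A)/N)^{1/(1+r)}$. Thus $G(A)^r\le b^{4-q}$, and $G(A)\le b^{-q-2}$. There are $bN\le2b^{q+1}$ slices. Hence, outside a set of $w$ of measure at most $2/b$, every slice has $Q_+^w$-mass at most $\delta$.

**Step 2: Sets with too little negative mass.** Let $\omega\in(0,1]$, to be chosen in Step 4. Call a set $B$ *deficient for $w$* if $Q_-^w(B)<\omega Q_+^w(B)$. Let $D_\ell(w)$ be the largest deficient member of the $\ell$-th chain, or $\emptyset$ if there is none.

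Fix $\ell$ and an integer $i$ with $0\le i\le\log_2N$. Let $A$ be the set of $w$ for which $D_\ell(w)=B_{\ell,j}$ with $2^i\le j<2^{i+1}$. Put
$$
p=\int_AQ_+^w(D_\ell(w))\,G(\mathrm dw),\qquad z=G(A)\,2^i/N .
$$
On $A$ we have $B_{\ell,2^i}\subseteq D_\ell(w)\subseteq B_{\ell,\min(2^{i+1},N)}$. The two sides of (5) therefore give
$$
p\le(2z)^{\frac1{1+r}},\qquad z^{\frac1{1-r}}\le\int_AQ_-^w(D_\ell(w))\,G(\mathrm dw)\le\omega p .
$$
It follows that $p^{1+r}\le2(\omega p)^{1-r}$, and hence $p\le2^{1/(2\gamma)}\omega^{(1-r)/(2r)}$. Summing over $i$ and $\ell$,
$$
\int\sum_{\ell=1}^bQ_+^w(D_\ell(w))\,G(\mathrm dw)\le C_1bL\,\omega^{\frac{1-r}{2r}},
$$
where $C_1$ does not depend on $\omega$.

**Step 3: Intersections of slices meet the negative cap.** For a Borel set $E\subseteq S$, let
$$
A_E=\{w:\ \mu(E\cap H_-(w))=0\}.
$$
If $w\in A_E$, then $K_{-r_0}^w(E)\le K_{-r_0}^w(S\setminus H_-(w))$. Apply the left side of (5), and then (6), with correlation $-r_0$. Since $d\ge L^3$ is large, we get $G(A_E)\mu(E)\le e^{-4c_1d}$ for a constant $c_1$. The right side of (5), with correlation $r$, now gives
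$$
\int_{A_E}Q_+^w(E)\,G(\mathrm dw)\le e^{-2c_1d}.
$$

Let $m=\lfloor c_1d/\ln(bN)\rfloor$, so that $cd/L\le m\le Cd/L$. A *cell* is an intersection of $m$ slices, with repetitions allowed. There are at most $(bN)^m\le e^{c_1d}$ cells. Let $Z(w)$ be the union of the cells $E$ with $w\in A_E$. Then
$$
\int Q_+^w(Z(w))\,G(\mathrm dw)\le e^{-c_1d}.
$$

**Step 4: Choosing $\omega$ and $w$.** Set
$$
\omega=\Big(\frac m{2C_1bL}\Big)^{\frac{2r}{1+r}}.
$$
For large $b$ the base lies in $[1/b,1]$, because $L^3\le d\le b$. The exponent is at most $1$ and at most $\rho+2C_0/L$. Therefore
$$
1/b\le\omega\le1,\qquad\omega\ge c\big(d/(bL^2)\big)^\rho .
$$
We claim that some $w\neq0$ has all of the following properties:

- (a) every slice has $Q_+^w$-mass at most $\delta$;
- (b) $(\omega/m)\sum_\ell Q_+^w(D_\ell(w))\le1$;
- (c) $Q_+^w(H_+(w)\setminus Z(w))\ge3/4$;
- (d) $Q_-^w(S\setminus H_-(w))\le b^{-3}\le\omega\delta$.

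Draw $w\sim G$. By Step 2, the left side of (b) has mean at most $1/2$, so (b) fails with probability at most $1/2$. By Steps 1 and 3, (6) and Markov's inequality, the other three fail with total probability at most $3/b+4(b^{-4}+e^{-c_1d})<1/2$. This proves the claim. Fix such a $w$ and drop it from the notation.

**Step 5: Repairing the deficient sets.** Let $\nu$ be the restriction of $Q_+$ to $H_+\setminus Z$. For $x\in H_+\setminus Z$, let $I(x)=\{\ell:x\in D_\ell\}$. Split $I(x)$, in increasing order, into $\lceil|I(x)|/m\rceil$ groups of size at most $m$.

For each group, take the slice containing $x$ from every chain in the group, and intersect these slices. The result is a cell $E$ containing $x$. As $x\notin Z$, we have $\mu(E\cap H_-)>0$. Let $M_x$ be the sum, over the groups, of the uniform probability measures on the sets $E\cap H_-$. Define
$$
\nu_-=Q_-|_{H_-}+\omega\int M_x\,\nu(\mathrm dx).
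$$
This measure is carried by $H_-$ and has a density. By (b),
$$
\nu_-(S)\le1+\omega+\frac\omega m\sum_\ell Q_+(D_\ell)\le3 .
$$

Let $B$ be a member of the $\ell$-th chain. There are two cases.

- If $B$ is not deficient, then (d) gives $\nu_-(B)\ge\omega Q_+(B)-\omega\delta\ge\omega(\nu(B)-\delta)$.
- If $B$ is deficient, then $B\subseteq D_\ell$. For $\nu$-almost every $x\in B$ we thus have $\ell\in I(x)$, and the cell of the group containing $\ell$ lies inside $B$. Hence $M_x(B)\ge1$, and $\nu_-(B)\ge\omega\nu(B)$.

Combining these with (a), every level set $T=\{\varphi_\ell>t\}$ satisfies
$$
\nu_-(T)\ge\omega\big(\nu(T)-2\delta\big)_+ .
$$

**Step 6: Removing the additive error.** For each $\ell$, take an initial segment $R_\ell$ of the $\ell$-th order with $\nu(R_\ell)=2\delta$. It exists because $\nu$ has a density. Let $\nu_+$ be the restriction of $\nu$ to the complement of $\bigcup_\ell R_\ell$. By (c), $\nu_+(S)\ge3/4-2/b\ge1/2$.

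The sets $T=\{\varphi_\ell>t\}$ and $R_\ell$ are nested, so
$$
\nu_+(T)\le\nu(T\setminus R_\ell)=(\nu(T)-2\delta)_+\le\nu_-(T)/\omega .
$$
The pair $P_\pm=\nu_\pm/\nu_\pm(S)$ is separated and satisfies $P_-(T)\ge(\omega/6)P_+(T)$. ∎

### A.4 Proof of Lemma 2

Let $p(r)$ be the probability that two standard normal variables with correlation $r$ are both at least $\tau$. By Slepian's inequality, $p$ is non-decreasing in $r$. Write $p_\pm=p(\pm\gamma)$ and $p_1=p(1)$. Choose $\tau$ so that
$$
p_-=4C_2dL/b .
$$
If $c_0$ is small enough, then $\tau\ge1$. Also $\tau^2\le2L$, since $1/b\le p_-\le e^{-\tau^2/2}$.

Substituting $z_i=\tau+t_i/\tau$ in the Gaussian integrals gives, up to factors depending only on $\gamma$,
$$
p_\pm\asymp\tau^{-2}e^{-\tau^2/(1\pm\gamma)},\qquad p_1\asymp\tau^{-1}e^{-\tau^2/2}.
$$
Hence $y=e^{-\tau^2/(1-\gamma)}$ satisfies $cd/b\le y\le CdL^2/b$. Define
$$
\varepsilon_0=\frac{96p_-}{p_+}\asymp y^\rho,\qquad a_0=\frac{p_+}{96p_1},\qquad s=a_0\sqrt{p_1}\asymp\tau^{-3/2}y^\kappa .
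$$
Then $\varepsilon_0$ and $s$ obey the stated bounds, and $s\le a_0$.

Fix $g_1,\dots,g_b$ for which (7) holds. For a unit vector $w$, let $I=\{\ell:g_\ell\cdot w\ge\tau\}$. Apply (7) to the sets $\{g:g\cdot w\ge\tau,\ g\cdot x\ge\tau\}$. This gives $|I|\le3bp_1$ and
$$
\sum_{\ell\in I}\varphi_\ell\ge\frac{bp_+}4\ \text{ on }H_+(w),\qquad\sum_{\ell\in I}\varphi_\ell\le3bp_-\ \text{ on }H_-(w). \tag{9}
$$

Suppose that $P_+(H_+(w))\ge1/2$ and $P_-(H_-(w))=1$. Then $\sum_Ia_\ell\ge bp_+/8$ and $\sum_IP_-\varphi_\ell\le3bp_-$. Two kinds of indices contribute little to $\sum_Ia_\ell$:

- those with $a_\ell<a_0$ contribute at most $3bp_1a_0=bp_+/32$;
- those with $P_-\varphi_\ell>\varepsilon_0a_\ell$ contribute at most $3bp_-/\varepsilon_0=bp_+/32$.

The remaining indices belong to $U$, have $a_\ell\ge a_0$, and contribute at least $bp_+/16$. Therefore $\sum_Ua_\ell^2\ge a_0bp_+/16=6bs^2$. ∎

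### A.5 Proof of Theorem 1

Integrating the inequality of Lemma 1 over $t\ge0$ gives the hypothesis of (3). The lower bound follows by taking $\pi=0$.

The upper bound is trivial if $dL^2/b>c_0$ or $\varepsilon_0>1$. Otherwise, use the basis of Lemma 2. The set $U$ is non-empty, so (4) with $\lambda=2\varepsilon_0s^2$ gives $|\theta^*-\pi|\le2\varepsilon_0$. ∎

### A.6 Proof of Theorem 2

**Lower bound.** Fix $\varphi$ and $\lambda$. Take the pair from Lemma 1, and let $\varepsilon\le1$ be the factor in that lemma. Put
$$
k=\Big\lceil\frac{\ln(4b)}{\ln(4/3)}\Big\rceil,\qquad\eta=\frac{\varepsilon}{4k}.
$$
We show that the risk is at least $\eta/4$ for $\pi=0$ or for $\pi=4\eta$.

*Step 1: A coupling.* For $j\le n$, let $Y_j\sim P_-$, $X_j\sim P_+$ and $\xi_j\sim\mathrm{Bernoulli}(4\eta)$ be independent of each other and of the positive sample. For $\pi=0$, use $(Y_j)$ as the unlabeled sample. For $\pi=4\eta$, replace $Y_j$ by $X_j$ whenever $\xi_j=1$. Mark the two cases by superscripts $0$ and $1$. Then
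$$
\hat u_\ell^1\le\hat u_\ell^0+V_\ell,\qquad V_\ell=\frac1n\sum_j\xi_j\varphi_\ell(X_j).
$$

*Step 2: The added points rarely matter.* Choose $v_\ell$ with $\Pr(V_\ell>v_\ell)\le1/4$ and $\Pr(V_\ell<v_\ell)\le3/4$. The maximum of $k$ independent copies of $\xi_j\varphi_\ell(X_j)$ exceeds $t\ge0$ with probability at most
$$
4\eta k\,P_+(\varphi_\ell>t)\le P_-(\varphi_\ell>t).
$$
So this maximum is stochastically dominated by $\varphi_\ell(Y_j)$. A maximum of sums is at most the sum of the maxima. Hence $\hat u_\ell^0$ stochastically dominates the maximum of $k$ independent copies of $V_\ell$, and
$$
\Pr(\hat u_\ell^0<v_\ell)\le(3/4)^k\le\frac1{4b}.
$$

*Step 3: Comparing the two estimates.* If $\Pr(\hat\theta^0>\eta)\ge1/4$, we are done. Otherwise, by (2) and Step 2, with probability at least $1/2$,
$$
\hat F^0(\eta)\ge1\quad\text{and}\quad\hat u_\ell^0\ge v_\ell\ \text{ for all }\ell .
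$$
Condition on values of the positive sample and of $(Y_j)$ for which this holds.

Consider an index $\ell$ whose summand in $\hat F^0(\eta)$ is positive. It has $\eta\hat a_\ell>\hat u_\ell^0\ge v_\ell$. So $V_\ell\le\eta\hat a_\ell$ with conditional probability at least $3/4$, and in that case
$$
3\eta\hat a_\ell-\hat u_\ell^1\ge2\eta\hat a_\ell-\hat u_\ell^0\ge2(\eta\hat a_\ell-\hat u_\ell^0).
$$
By Markov's inequality, with conditional probability at least $1/2$, the indices with $V_\ell>\eta\hat a_\ell$ carry at most half of $\hat F^0(\eta)$. Then $\hat F^1(3\eta)\ge\hat F^0(\eta)\ge1$.

By (2), $\Pr(\hat\theta^1\le3\eta)\ge1/4$, while the true prior is $4\eta$. Since $\eta\ge c\varepsilon/L$, the lower bound follows.

**Upper bound.** We may assume $dL^2/b\le c_0$. Use the basis of Lemma 2, with
$$
t=\max\Big\{4\varepsilon_0,\ \sqrt{\frac{C_3\ln(bn)}{ns}}\Big\},\qquad\lambda=2tbs^2 .
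$$
We show that the risk is at most $t+1/n$, which implies the claim. We may assume $t<1$.

The variance of $\varphi_\ell$ is at most its mean. So, for $C_3$ large, Bernstein's inequality gives with probability at least $1-1/n$,
$$
|\hat a_\ell-a_\ell|\le\frac t8(a_\ell+s),\qquad|\hat u_\ell-u_\ell|\le\frac t8(u_\ell+s)\qquad\text{for all }\ell .
$$
We work on this event.

Suppose that $\theta=\pi-t\ge0$. Since $u_\ell\ge\pi a_\ell$,
$$
\theta\hat a_\ell-\hat u_\ell\le\frac t4(s-3a_\ell).
$$
The right side is positive only if $a_\ell<s/3$, and then $\hat a_\ell\le s/2$. Hence
$$
\hat F(\theta)\le\frac2\lambda\cdot b\cdot\frac s2\cdot\frac{ts}4=\frac18 .
$$

Suppose that $\theta=\pi+t<1$. For $\ell\in U$ we have $s\le a_\ell$, $u_\ell\le a_\ell$ and $u_\ell\le(\pi+t/4)a_\ell$. Thus $\hat a_\ell\ge3a_\ell/4$ and $\theta\hat a_\ell-\hat u_\ell\ge ta_\ell/4$. Hence
$$
\hat F(\theta)\ge\frac2\lambda\cdot\frac{3t}{16}\cdot6bs^2=\frac98 .
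$$
By (2), $|\hat\theta-\pi|\le t$ on this event. ∎

### A.7 Proof of Theorem 3

**Lower bound.** On $S$, each Gaussian $\varphi_\ell$ is a positive multiple of $\exp(t_\ell\,e_\ell\cdot x)$, with $t_\ell\ge0$ and $\|e_\ell\|=1$. By the cap bound and a union bound, there is $w\in S$ with
$$
|w\cdot e_\ell|\le\eta:=\sqrt{2\ln(4b)/d}\qquad\text{for all }\ell .
$$
Let $h=\sqrt{1-\gamma^2}$, and let $e_\ell^\perp$ be the normalized projection of $e_\ell$ onto $w^\perp$. The point $z_\ell=-\gamma w+he_\ell^\perp$ lies in $H_-(w)$. If $d\ge CL$ with $C$ large, then
$$
e_\ell\cdot(z_\ell-w)\ge h\sqrt{1-\eta^2}-2\eta\ge h/2 .
$$
Let $P_+$ be the point mass at $w$. Let $P_-$ put mass $1-1/b$ at $-w$ and mass $b^{-2}$ at each $z_\ell$. There are two cases.

- If $t_\ell\ge4L/h$, then $P_-\varphi_\ell/a_\ell\ge b^{-2}e^{t_\ell h/2}\ge1$.
- If $t_\ell<4L/h$, then $P_-\varphi_\ell/a_\ell\ge(1-1/b)e^{-2t_\ell\eta}\ge(1-1/b)e^{-8L\eta/h}$.

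Now apply (3) with $\pi=0$.

**Upper bound.** The bound exceeds $1$ if $d>L^3$, so assume $L\le d\le L^3$. Let $\tau=\sqrt L/2$ and $t=L/(16\sqrt d)\le\sqrt L/16$. For $w,x\in S$, put
$$
f_{w,x}(g)=\mathbf 1[g\cdot w\ge\tau]\,e^{t\,g\cdot x}.
$$
With $\bar\Phi$ the standard normal upper tail,
$$
Gf_{w,x}=e^{t^2/2}\,\bar\Phi(\tau-t\,w\cdot x)\ge\bar\Phi(9\sqrt L/16)\ge b^{-0.2}
$$
for large $b$.

At heights $y>0$, the subgraph of $f_{w,x}$ is an intersection of two half-spaces in the variables $(g,\ln y)$. So this class has VC-subgraph dimension $O(d)$. By Gaussian concentration, its envelope $e^{t\|g\|}$ has $L_2(G)$-norm at most $e^{t\sqrt d+t^2}\le b^{0.07}$. By (8) and $d\le L^3$, there are $g_1,\dots,g_b$ such that, for all $w$ and $x$,
$$
|\hat Gf_{w,x}-Gf_{w,x}|\le b^{-0.4}\le\tfrac12Gf_{w,x}.
$$
Since $e^{z^2/2}\bar\Phi(z)$ is decreasing,
$$
\frac{\sup_{x\in H_-(w)}\hat Gf_{w,x}}{\inf_{x\in H_+(w)}\hat Gf_{w,x}}\le3\,\frac{\bar\Phi(\tau+t\gamma)}{\bar\Phi(\tau-t\gamma)}\le3e^{-2\tau t\gamma}=:\varepsilon .
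$$
This $\varepsilon$ is the claimed bound, and we may assume $\varepsilon\le1$.

Take $\varphi_\ell(x)=\exp(-t\|x-g_\ell\|^2/2)$. On $S$, the function $x\mapsto\hat Gf_{w,x}$ is a non-zero, non-negative combination of the $\varphi_\ell$. Hence every separated pair has an index with $P_-\varphi_\ell\le\varepsilon a_\ell$. The $\varphi_\ell$ are bounded away from zero on $S$, so (4) with $\lambda\to0$ gives $A_b^{\rm G}\le\varepsilon$. ∎

### A.8 Proof of Theorem 4

Let $e_1,\dots,e_d$ be the standard basis and $h=\sqrt{1-\gamma^2}$. Put
$$
z=-\gamma e_1+he_2,\qquad v=\gamma e_1+\tfrac h2e_2,\qquad\zeta=v\cdot z-\|v\|^2=\frac{1-9\gamma^2}4>0 .
$$
Let $P_-$ be the point mass at $z$. Let $P_+$ be the law of $v+\sqrt{1-\|v\|^2}\,U$, where $U$ is uniform on the unit sphere of $\operatorname{span}(e_3,\dots,e_d)$. This pair is separated by $e_1$.

Draw $x_1,\dots,x_n,X_1,\dots,X_n$ from $P_+$, and $T_1,\dots,T_n$ uniformly from $[0,1)$, all independently. For the prior $\pi$, let the $j$-th unlabeled point be $X_j$ if $T_j<\pi$, and $z$ otherwise.

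By the cap bound, with probability at least $1-2n^2e^{-(d-2)\zeta^2/2}\ge1-1/n$, any two distinct points $x,\tilde x$ among the $2n$ positive points satisfy
$$
x\cdot\tilde x\le\|v\|^2+\zeta=x\cdot z .
$$
On this event, each positive point is at least as close to $z$ as to any other positive point. Fix $\sigma$, $\lambda$ and $\theta\in[0,1]$.

A Gaussian centered at $z$ takes the same value at all positive points and a larger value at $z$. So it has $\hat u_\ell\ge\hat a_\ell$ and contributes nothing to $\hat F(\theta)$.

As $\pi$ increases, unlabeled points change one at a time from $z$ to $X_j$. For every existing positive center, such a change leaves $\hat a_\ell$ fixed and does not increase $\hat u_\ell$. It also replaces a center at $z$, whose summand was zero, by a center whose summand is non-negative. Hence $\hat F(\theta)$ is non-decreasing in $\pi$. By (2), $\hat\theta$ is non-increasing in $\pi$.

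In particular, on this event the errors at $\pi=0$ and $\pi=1$ add up to at least $1$. Taking expectations completes the proof. ∎
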